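# Premise Reuse in Finite Inference Systems and the Power of Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Hegner and Rodríguez gave a finite inference system for subsumption and disjointness of granules in which no premise need be used twice. Here the amount of reuse which a logic requires is shown to determine how well linear programming approximates a cheapest set of premises entailing a given assertion.

The setting is any *finite-state* entailment relation over a finite relational vocabulary. This covers granule logics with negations and joins of bounded arity, finite-domain constraint languages, and homomorphism-preserved queries of monadic second-order logic. For every real $\rho\ge1$, the following are equivalent:

- There are polynomial-size linear relaxations of ratio $\rho$ whose constraints do not depend upon the costs.
- There is a finite sound inference system, with auxiliary predicates allowed, in which every consequence has a random proof using each premise at most $\rho$ times in expectation.

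In particular, such a system can be made single use exactly when the polyhedra of entailing sets have polynomial extension complexity. No complexity assumption is needed.

## 1 Introduction

A multigranular database records relationships between spatial entities, called *granules*. It might state that a park lies within a province, or that a region is covered by two provinces. Further relationships are obtained by rules such as those of (1-1), in which $\mathsf{Sub}(g,g')$ means $g\subseteq g'$ and $\mathsf{Join}(g,g_1,g_2)$ means $g\subseteq g_1\cup g_2$.

$$
\frac{\mathsf{Sub}(g_1,g_2)\quad \mathsf{Sub}(g_2,g_3)}{\mathsf{Sub}(g_1,g_3)}
\qquad\qquad
\frac{\mathsf{Join}(g,g_1,g_2)\quad \mathsf{Sub}(g_1,g_3)\quad \mathsf{Sub}(g_2,g_3)}{\mathsf{Sub}(g,g_3)}
\tag{1-1}
$$

Hegner and Rodríguez [HR23] show that their rules for subsumption and disjointness are *single use*: every consequence has a proof tree in which no premise is repeated. Their method for adding negation rests upon this property, and they propose applying it to other logics. This raises the question of which logics have a finite single-use system, and of what the unavoidable amount of reuse measures in the others.

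The answer given here concerns optimization. Suppose that each stored assertion has a cost, such as that of verifying it. An *explanation* of a conclusion is a set of stored assertions which entails it. Finding a cheapest explanation includes the smallest-witness problem for database queries, the search for minimum unsatisfiable sets of constraints, and directed network design.

A cheapest *proof tree* is easy to find, but it pays for a premise each time that premise is used. An inference system in which premises are used at most $\rho$ times on average thus gives a $\rho$-approximation, and a corresponding linear program. The main result is the converse: no polynomial-size linear program does better than the best finite inference system.

**Main Theorem.** *Fix a finite-state context whose predicates have arity at most $r$. Let $\rho\ge1$ be real, let $k\ge r$ be an integer, and let $n$ denote the number of names in a problem.*

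*(a) A finite sound system with reuse at most $\rho$, and at most $k$ variables per rule, yields $\rho$-relaxations of size $O(n^k)$.*

*(b) If there are $\rho$-relaxations of size $O(n^k)$, then there is a finite sound system with reuse at most $\rho$ and at most $k+r$ variables per rule.*

Systems may use auxiliary predicates, and reuse is measured in expectation over a random proof. The relaxations in (b) may have arbitrary additional variables and real coefficients. They may be chosen separately for each set of assertions and each conclusion, but not for each cost function. Nevertheless, one fixed finite list of rules matches them all, with no loss in the ratio and with an additive loss of at most $r$ in the exponent.

The central step is a lower bound which holds for every context, finite state or not. From the absence of cheap tree-like derivations, it produces a finite instance on which locally consistent probability distributions underestimate the optimum. The instance is obtained from the Herwig–Lascar theorem on extending partial automorphisms [HL00]. The method of Chan, Lee, Raghavendra, and Steurer [CLRS16] then transfers the gap to arbitrary linear programs.

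The paper is organized as follows. Secs. 2 and 3 provide the definitions. In Sec. 4, linear programs are built from inference systems, and inference systems from tree-like derivations. Sec. 5 develops the two tools for the lower bound, and Sec. 6 proves the Main Theorem. In Sec. 7, the result is applied to specific logics. Secs. 8 and 9 discuss related work and further directions.

## 2 The Semantics of Entailment

**2.1 Definition — Contexts.** Fix a finite vocabulary of predicates, each of arity at most $r$, with $r\ge1$. Arity zero is allowed. An *atom* is a predicate applied to *names*, which come from an infinite supply. A *substitution* is a function from names to names. A *context* is a relation $\models$ between finite sets of atoms and atoms, with the following properties.

- (C1) If $\alpha\in\Phi$, then $\Phi\models\alpha$.
- (C2) If $\Psi\models\alpha$, and $\Phi\models\psi$ for every $\psi\in\Psi$, then $\Phi\models\alpha$.
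- (C3) If $\Phi\models\alpha$, then $h(\Phi)\models h(\alpha)$ for every substitution $h$.

A *problem* is a pair $(\Phi,\alpha)$ with $\Phi\models\alpha$. The number of its names is denoted $n$, and is taken to be $1$ if there are none. An *explanation* is a set $\Psi\subseteq\Phi$ with $\Psi\models\alpha$. For $c:\Phi\to\mathbb R_{\ge0}$, write $c(\Psi)=\sum_{A\in\Psi}c(A)$, and let $\mathrm{opt}(c)$ be the least cost of an explanation.

**2.2 Definition — Finite-state contexts.** Let $F$ be a finite set of atoms, $\bar x$ a tuple of distinct names, and $\bar a$ any tuple of names of the same length. The set $F[\bar x\mapsto\bar a]$ is obtained by replacing $\bar x$ with $\bar a$, and all other names of $F$ with distinct new names. New names occur in nothing else under discussion; by (C3), their choice is immaterial. The *type* of $(F,\bar x)$ is

$$
\mathrm{tp}(F,\bar x)=\{(\bar a,\Theta,\beta) : F[\bar x\mapsto\bar a]\cup\Theta\models\beta\}.
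$$

The context is *finite state* if, for each length of $\bar x$, there are only finitely many types. Informally, a bounded interface carries only a bounded amount of information.

**2.3 Definition — Granule contexts.** Let $D$ be a finite set. A *model* consists of a nonempty set $U$ of points and, for each name $g$, a function $g:U\to D$. The *row set* of a tuple $\bar g$ is $\{\bar g(p):p\in U\}$. In a *granule context*, each predicate is a condition on the row set of its arguments. All names may additionally be required to satisfy a fixed condition on their own row sets. Entailment means truth in all models of the premises.

For $D=\{0,1\}$, this covers subsumption, disjointness, joins of bounded arity, the negations of all of these, and the requirement that granules be nonempty. The bottom and top granules of [HR23] may be absorbed into predicates of smaller arity. Larger sets $D$ describe granules with several parts.

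**2.4 Proposition.** *Every granule context is finite state.*

*Proof.* Let $S(F)$ be the family of row sets of $\bar x$ in the models of $F$. There are finitely many possibilities for $S(F)$. It suffices to show that $(\bar a,\Theta,\beta)\notin\mathrm{tp}(F,\bar x)$ iff some model of $\Theta$ falsifies $\beta$ and gives $\bar a$ a row set in $S(F)$.

Necessity is immediate. For sufficiency, let such a model have points $U_2$, and choose a model of $F$, with points $U_1$, in which $\bar x$ has that same row set. Form

$$U=\{(p_1,p_2)\in U_1\times U_2:\bar x(p_1)=\bar a(p_2)\}.$$

Evaluate the new names of $F[\bar x\mapsto\bar a]$ at $p_1$, as their originals were evaluated, and evaluate all other names at $p_2$. Both projections of $U$ are onto, so all relevant row sets are preserved. The result satisfies $F[\bar x\mapsto\bar a]\cup\Theta$ and falsifies $\beta$. ∎

**2.5 Discussion — Other finite-state contexts.** Suppose that names denote elements of a fixed finite or $\omega$-categorical structure. The type of $(F,\bar x)$ is then determined by the relation which $F$ defines on $\bar x$ after its other names are existentially quantified. There are finitely many such relations of each arity, so the context is finite state.

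A homomorphism-preserved query also defines a context, in which $\Phi$ entails its own members and the atoms $\mathsf{Ans}(\bar a)$ for the answers $\bar a$. If the query is definable in monadic second-order logic, this context is finite state by Feferman–Vaught composition [Mak04]. Regular path queries and monadic Datalog queries are examples.

## 3 Background on Proof Systems and Linear Programs

**3.1 Definition — Systems and proofs.** A *finite system* has finitely many auxiliary predicates and finitely many rules. A rule has a finite, possibly empty, list of antecedent atoms and one consequent atom. All of its arguments are variables, for which arbitrary names may be substituted.

A *proof* of $\alpha$ from $\Phi$ is a finite tree of atoms with root $\alpha$. Each vertex is either a *premise leaf*, labelled with a member of $\Phi$, or the consequent of a rule instance whose antecedents are its children. The *use vector* $u\in\mathbb N^\Phi$ counts the premise leaves carrying each label. The *$c$-cost* of the proof is $c\cdot u$.

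The system is *sound* if such a proof implies $\Phi\models\alpha$ whenever $\Phi$ and $\alpha$ are in the original vocabulary.

**3.2 Definition — Reuse.** A system has *reuse at most $\rho$* if, for each problem $(\Phi,\alpha)$, there is a finitely supported probability distribution on proofs of $\alpha$ from $\Phi$ such that $\mathbb E\,u(A)\le\rho$ for all $A\in\Phi$. It is *single use* if each problem has a proof with $u(A)\le1$ for all $A$. Either property includes completeness.

**3.3 Lemma.** *(a) A system has reuse at most $\rho$ iff, for every problem $(\Phi,\alpha)$ and every $w:\Phi\to\mathbb R_{>0}$, some proof has $w$-cost at most $\rho\,w(\Phi)$.*

*(b) A sound system has reuse at most $1$ iff it is single use.*

*Proof.* Necessity in (a) follows by averaging. For sufficiency, let $W$ be the set of minimal use vectors, which is nonempty, and is finite by Dickson's lemma. Suppose that $\rho\mathbf 1\notin\mathrm{conv}(W)+\mathbb R_{\ge0}^\Phi$. Separation gives $w\ge0$ with $w\cdot u>\rho\,w(\Phi)$ for all $u\in W$. These finitely many strict inequalities survive a small perturbation making $w$ positive, a contradiction.

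For (b), assume reuse at most $1$, and pass to an inclusion-minimal explanation. By soundness, every proof from it uses each member at least once. An expectation of at most $1$ then forces exactly one use. The converse is trivial. ∎

**3.4 Definition — Relaxations.** A *$\rho$-relaxation* of $(\Phi,\alpha)$ is a polyhedron $Q\subseteq\mathbb R^\Phi$ which contains the characteristic vector of every explanation, and satisfies

$$c\cdot z\ \ge\ \mathrm{opt}(c)/\rho\qquad\text{for all } z\in Q \text{ and all } c\ge0 .$$

Its *size* is the least number of inequalities in a linear system, with any number of variables and equations, whose solution set has $Q$ as an affine image. This is the usual notion of approximate extended formulation [Yan91, BFPS15]. A context has *$\rho$-relaxations of size $O(n^k)$* if, for some constant $C$, every problem has one of size at most $Cn^k$.

**3.5 Definition — Width and unfoldings.** A finite set of atoms has *width at most $\ell$* if there is a tree whose vertices carry *bags* of at most $\ell$ names, such that the names of each atom lie together in some bag, and the bags containing any one name form a subtree. Thus width is one more than treewidth. The same definition applies to hypergraphs.

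An *unfolding* of $(\Phi,\alpha)$ is a finite set $\Psi$ with $\Psi\models\alpha$, together with a substitution $h$ which fixes the names of $\alpha$ and satisfies $h(\Psi)\subseteq\Phi$. A name or atom of $\Psi$ is a *copy* of its image. The width of the unfolding is that of $\Psi\cup\{\alpha\}$, and its *$w$-cost* is $\sum_{A\in\Psi}w(h(A))$.

The context has the property $\mathrm U(\rho,\ell)$ if, for every problem $(\Phi,\alpha)$ and every positive $w$, some unfolding of width at most $\ell$ has $w$-cost at most $\rho\,w(\Phi)$.

## 4 Constructions of Linear Programs and Inference Systems

The first construction is the flow formulation of dynamic programming [MRC90], applied to rule instances.

**4.1 Proposition — Relaxations from systems.** *Let $k\ge r$. If a context has a finite sound system with reuse at most $\rho$ and at most $k$ variables per rule, then it has $\rho$-relaxations of size $O(n^k)$.*

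*Proof.* Fix a problem $(\Phi,\alpha)$. Only its $n$ names are needed in proofs, since any others may be replaced with one of them. Thus there are $O(n^k)$ relevant rule instances $\delta$. Let $m_\delta(B)$ count the occurrences of the atom $B$ among the antecedents of $\delta$.

Introduce variables $y_\delta\ge0$, and $z_B\ge0$ for $B\in\Phi$; put $z_B=0$ for other $B$. For each atom $B$ occurring in the problem or in an instance, impose

$$
\rho z_B+\sum_{\delta\text{ concludes }B}y_\delta\ \ge\ [B=\alpha]+\sum_\delta m_\delta(B)\,y_\delta .
\tag{4-1}
$$

Let $Q$ be the projection onto $z$. Its size is $O(n^k)$.

A proof satisfies (4-1) with equality when $y$ counts its rule instances and $\rho z$ is its use vector. Given an explanation $\Psi$, average these solutions over the distribution of 3.2 for $(\Psi,\alpha)$. The resulting $z$ is at most the characteristic vector of $\Psi$. Since $z$ may be increased freely, that vector lies in $Q$.

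Now let $c\ge0$. Let $p_0(B)$ be the least $c$-cost of a proof of $B$, or $\infty$ if there is none, and put $p(B)=\min(p_0(B),p_0(\alpha))$. Then $p(B)\le c(B)$ for $B\in\Phi$. Moreover, $p$ at the consequent of an instance is at most the sum of $p$ over its antecedents. Multiplying (4-1) by $p(B)$ and summing gives $\rho\,c\cdot z\ge p(\alpha)$. The premise leaves of a proof of $\alpha$ form an explanation, so $p(\alpha)\ge\mathrm{opt}(c)$. ∎

**4.2 Definition — The system $\mathcal A_\ell$.** Let the context be finite state. For each type $\tau$ of a tuple of length $j\le\ell$, introduce an auxiliary predicate $P_\tau$ of arity $j$. Abbreviate $P_{\mathrm{tp}(F,\bar x)}(\bar x)$ by $\langle F,\bar x\rangle$. The system $\mathcal A_\ell$ has all rules of the following forms, with names read as variables.

$$
\text{(Start)}\ \frac{}{\langle\emptyset,\bar x\rangle}
\qquad
\text{(Add)}\ \frac{\langle F,\bar x\rangle\quad A}{\langle F\cup\{A\},\bar x\rangle}
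\qquad
\text{(Merge)}\ \frac{\langle F,\bar x\rangle\quad\langle G,\bar y\rangle}{\langle F\cup G,\bar x\rangle}
\qquad
\text{(Exit)}\ \frac{\langle F,\bar x\rangle}{\beta}
$$

The side conditions are these.

- In (Add), $A$ is in the original vocabulary and its names lie in $\bar x$.
- In (Exit), $F\models\beta$ and the names of $\beta$ lie in $\bar x$.
- In (Merge), one of $\bar x,\bar y$ contains all names of the other. No name of $F$ outside $\bar x$ occurs in $G$ or $\bar y$, and no name of $G$ outside $\bar y$ occurs in $F$ or $\bar x$.

The sets $F$ and $G$ serve only to select predicates. Each rule has at most $\ell$ variables and at most two antecedents, so there are finitely many rules up to renaming.

**4.3 Proposition — Systems from unfoldings.** *For a finite-state context, $\mathcal A_\ell$ is sound. If the context has $\mathrm U(\rho,\ell)$, then $\mathcal A_\ell$ has reuse at most $\rho$.*

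*Proof.* Fix $\Phi$. Call an original atom *justified* if $\Phi$ entails it. Call $P_\tau(\bar a)$ *justified* if $\Phi\cup\Theta\models\beta$ for all $(\bar a,\Theta,\beta)\in\tau$. For soundness, it suffices to show that rule instances preserve justification. Let an instance send $\bar x$ to $\bar a$ and $\bar y$ to $\bar b$.

For (Start), this follows from (C1) and (C2). For (Exit), apply (C3) to $F\models\beta$, and take $\Theta=\emptyset$.

For (Add), let $A'$ be the instance of $A$, and suppose that $F[\bar x\mapsto\bar a]\cup\{A'\}\cup\Theta\models\beta$. Justification of the first antecedent gives $\Phi\cup\{A'\}\cup\Theta\models\beta$. Since $\Phi\models A'$, (C2) removes $A'$.

For (Merge), suppose that $(F\cup G)[\bar x\mapsto\bar a]\cup\Theta\models\beta$. Replace the new names standing for members of $\bar y\setminus\bar x$ with their values in $\bar b$. By (C3) and the side conditions,

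$$F[\bar x\mapsto\bar a]\cup G[\bar y\mapsto\bar b]\cup\Theta\models\beta,$$

and the first two sets have disjoint new names. Justification of the two antecedents permits each of these sets in turn to be replaced with $\Phi$. This proves soundness.

Next let $(\Psi,h)$ be an unfolding of $(\Phi,\alpha)$ of width at most $\ell$. Root its tree at a bag containing the names of $\alpha$. Insert the intersection of each pair of adjacent bags between them, so that adjacent bags are comparable. Assign each atom of $\Psi$ to one bag containing its names. For a vertex $t$, let $\bar x_t$ list its bag, and let $\Psi_t$ consist of the atoms assigned at or below $t$.

By induction, $\langle\Psi_t,\bar x_t\rangle$ has a proof using each member of $\Psi_t$ exactly once. Apply (Start), then (Add) for each atom assigned to $t$, and then (Merge) for each child. The side conditions hold because the bags containing a name form a subtree. At the root, (Exit) yields $\alpha$.

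Applying $h$ gives a proof of $\alpha$ from $\Phi$ whose $w$-cost is that of the unfolding. The claim now follows from 3.3(a). ∎

## 5 Locally Consistent Distributions

It remains to extract unfoldings from an arbitrary family of linear programs. The two tools required do not involve entailment.

**5.1 Definition — Consistent families.** Let $V$ be a finite set, with a finite nonempty set $\Sigma_v$ for each $v\in V$. For $K\subseteq V$, put $\Sigma_K=\prod_{v\in K}\Sigma_v$. A *$k$-consistent family* consists of probability distributions $\mu_K$ on $\Sigma_K$, for $|K|\le k$, such that $\mu_L$ is the marginal of $\mu_K$ whenever $L\subseteq K$.

A *coloured hypergraph* has vertices coloured by $V$, and edges which are nonempty sets of at most $k$ vertices of distinct colours. A homomorphism preserves colours and sends edges to edges. The *support* of a consistent family is the coloured hypergraph whose edges are the sets $\{(v,a_v):v\in K\}$ with $K\ne\emptyset$ and $\mu_K(a)>0$. The vertex $(v,a_v)$ has colour $v$.

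**5.2 Theorem (Herwig and Lascar [HL00, Thm. 3.2]).** *Let $\mathcal T$ be a finite set of finite structures in a finite relational language. Call a structure $\mathcal T$-free if no member of $\mathcal T$ has a homomorphism into it. Let $M$ be $\mathcal T$-free, possibly infinite, and let $M_0$ be a finite induced substructure. Let $\mathcal P$ be a set of isomorphisms between induced substructures of $M_0$, each extending to an automorphism of $M$. Then $M_0$ is an induced substructure of a finite $\mathcal T$-free structure $M_1$ in which each member of $\mathcal P$ extends to an automorphism.*

**5.3 Lemma — Consistent families with locally narrow support.** *For every finite nonempty $V$ and all $k,m\ge1$, there is a $k$-consistent family such that any set of at most $m$ edges of its support has a homomorphism to a finite coloured hypergraph of width at most $k$.*

*Proof.* Let $\mathcal K$ consist of the nonempty subsets of $V$ of size at most $k$. Let $T$ be the tree, in general infinite, with vertices labelled by $\mathcal K$, in which each vertex has exactly one neighbour with each label other than its own. Its label-preserving automorphisms are transitive on the vertices with any given label.

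Define a coloured hypergraph $M$ as follows. Its vertices of colour $v$ are the components of the subforest of $T$ on the vertices whose labels contain $v$. A vertex $t$ of $T$ with label $K$ lies in one such component for each $v\in K$; these components form an edge $e_t$. The sets $e_t$, as bags along $T$, show that every finite part of $M$ has width at most $k$.

Regard a coloured hypergraph as a relational structure, with one relation $R_K$ for each $K\in\mathcal K$. It consists of the edges with colour set $K$, written as tuples indexed by $K$. Automorphisms of $T$ which preserve labels act on $M$, transitively on each $R_K$. If $t$ has label $K$ and $\emptyset\ne L\subsetneq K$, then $e_t|_L$ is the edge of the neighbour of $t$ with label $L$. Hence $e_t|_L\in R_L$.

Choose $e_K\in R_K$ for every $K\in\mathcal K$, and let $M_0$ be induced by the entries of these tuples. For $\emptyset\neq L\subsetneq K$, the map

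$$p_{K,L}:\ e_K|_L\longmapsto e_L$$

is the restriction of an automorphism of $M$.

Let $\mathcal T$ consist, up to isomorphism, of the coloured hypergraphs with at most $m$ edges and no isolated vertices which have no homomorphism to $M$. This set is finite. In the absence of isolated vertices, a map into $M$ which preserves the $R_K$ also preserves colours. Thus $M$ is $\mathcal T$-free. By 5.2, there is a finite $\mathcal T$-free $M_1\supseteq M_0$ in which all $p_{K,L}$ extend to automorphisms.

Let $\Gamma$ be the automorphism group of $M_1$. Let $\Sigma_v$ be the orbit of $e_{\{v\}}$, and let $\mu_K$ be the distribution of $\gamma e_K$ for uniformly random $\gamma\in\Gamma$. Since $e_K|_L$ and $e_L$ lie in one orbit, the marginal of $\mu_K$ on $L$ is $\mu_L$. With the trivial $\mu_\emptyset$, this is a $k$-consistent family.

Finally, $(v,a)\mapsto a$ is a homomorphism of structures from the support to $M_1$. Therefore no set of at most $m$ support edges forms a member of $\mathcal T$. Each such set consequently maps to $M$, with finite image. ∎

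The next lemma adapts the argument of [CLRS16] to the present setting. A full proof is included. Write $[N]=\{1,\dots,N\}$. For an array $x=(x_{v,j})_{v\in V,\,j\in[N]}$ with $x_{v,j}\in\Sigma_v$, and for $s\in[N]^V$, put $x_s=(x_{v,s_v})_{v\in V}$.

**5.4 Lemma — Small nonnegative factorizations.** *Let $(\mu_K)$ be $k$-consistent. Let $f=\sum_jf_j$ be a real function on $\Sigma_V$, with each $f_j$ depending only upon a set $K_j$ of at most $k$ coordinates. Suppose that, for every $N$, there are $R=O(N^k)$ pairs of nonnegative functions $\lambda_i,q_i$ with*

$$f(x_s)=\sum_{i=1}^R\lambda_i(s)\,q_i(x)\qquad\text{for all } s \text{ and } x. \tag{5-1}$$

*Then $\sum_j\mathbb E_{\mu_{K_j}}f_j\ge0$.*

*Proof.* Unmarked expectations are uniform, and $\|\cdot\|$ is the maximum norm.

*A signed density.* For $a\in\Sigma_V$, put $\xi_K(a)=|\Sigma_K|\,\mu_K(a|_K)$, and define

$$\xi=\sum_{|K|\le k}\ \sum_{L\subseteq K}(-1)^{|K\setminus L|}\,\xi_L .$$

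By consistency, averaging over coordinate $v$ sends $\xi_L$ to $\xi_{L\setminus\{v\}}$. It therefore annihilates the inner sum for $K$ whenever $v\in K$. Möbius inversion now shows that averaging $\xi$ over the coordinates outside $K$ gives $\xi_K$, for $|K|\le k$. Hence

$$\mathbb E[\xi\varphi]=\mathbb E_{\mu_K}\varphi\qquad\text{whenever $\varphi$ depends only upon $K$, with } |K|\le k. \tag{5-2}$$

The goal is thus $\mathbb E[\xi f]\ge0$.

Discard the $q_i$ which vanish identically, and rescale so that $\mathbb E\,q_i=1$. Each $q_i$ is then the density of a distribution on arrays. For every $s$, (5-1) gives $\sum_i\lambda_i(s)=\mathbb Ef\le\|f\|$, and

$$\mathbb E[\xi f]=\sum_i\lambda_i(s)\ \mathbb E_{x\sim q_i}\,\xi(x_s). \tag{5-3}$$

*Peaked densities.* Put $H=N^{k+1}$. If $\|q_i\|>H$, then (5-1) forces $\lambda_i(s)\le\|f\|/H$. These indices together contribute at least $-R\,\|f\|\,\|\xi\|/H$ to (5-3).

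*The remaining densities.* Fix $\varepsilon>0$, and consider an $i$ with $\|q_i\|\le H$. For $J\subseteq V\times[N]$, let $\Delta(J)$ be the relative entropy of the marginal of $q_i$ on $J$ with respect to the uniform distribution. Then $0\le\Delta(J)\le\ln H$.

Start from $J=\emptyset$. As long as some set of at most $|V|$ positions can be added to $J$ so as to increase $\Delta$ by more than $\varepsilon$, add it. This process ends with a set $J_i$ of size at most $|V|\ln H/\varepsilon$.

For any $I$ with $|I|\le|V|$, it follows that $\Delta(J_i\cup I)-\Delta(J_i)\le\varepsilon$. By the chain rule, this difference is the relative entropy of the marginal on $J_i\cup I$ with respect to the product of the marginal on $J_i$ and the uniform distribution on $I\setminus J_i$.

Take $I=\{(v,s_v):v\in V\}$. By Pinsker's inequality, the law of $x_s$ under $q_i$ is within $\ell_1$-distance $\sqrt{2\varepsilon}$ of a law whose density depends only upon

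$$K_i(s)=\{v:(v,s_v)\in J_i\}.$$

That density is nonnegative. If $|K_i(s)|\le k$, then (5-2) therefore yields

$$\mathbb E_{x\sim q_i}\,\xi(x_s)\ \ge\ -\sqrt{2\varepsilon}\,\|\xi\|.$$

*The choice of $s$.* For uniformly random $s$, the probability that $|K_i(s)|>k$ is at most $2^{|V|}(|J_i|/N)^{k+1}$. Summed over $O(N^k)$ indices, this is $O((\ln N)^{k+1}/N)$. For large $N$, some $s$ thus has $|K_i(s)|\le k$ for all remaining $i$. With this $s$, (5-3) gives

$$\mathbb E[\xi f]\ \ge\ -\|f\|\,\|\xi\|\,\bigl(R/H+\sqrt{2\varepsilon}\bigr).$$

Let $N\to\infty$, and then let $\varepsilon\to0$. ∎

## 6 The Optimality of Finite Inference Systems

**6.1 Theorem — Unfoldings from relaxations.** *Let $\rho\ge1$ and $k\ge r$. If a context, not necessarily finite state, has $\rho$-relaxations of size $O(n^k)$, then it has $\mathrm U(\rho,k+r)$.*

*Proof.* Fix a problem $(\Phi,\alpha)$ and a positive $w$, and put $\theta=\rho\,w(\Phi)$. Suppose that no unfolding of width at most $k+r$ has cost at most $\theta$. Let $V$ consist of the names of $\Phi$ which do not occur in $\alpha$. It is nonempty, since otherwise $\Phi$ itself would be such an unfolding.

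For $A\in\Phi$, let $K(A)$ be the set of its names in $V$, so that $|K(A)|\le k$. Given values $a_v$, let $A[a]$ result from replacing each $v\in K(A)$ with the new name $(v,a_v)$. For nonempty finite sets $S=(S_v)_{v\in V}$, put

$$\Phi(S)=\Bigl\{A[a]: A\in\Phi,\ a\in\textstyle\prod_{v\in K(A)}S_v\Bigr\}.$$

Each $s\in\prod_{v\in V}S_v$ gives a renamed copy $\Phi[s]=\{A[s]:A\in\Phi\}$ of $\Phi$. By (C3), it is an explanation of $\alpha$ in $\Phi(S)$.

*Step 1: a finite instance with no cheap explanation.* Apply 5.3 with $m=\lceil\theta/\min w\rceil$, obtaining sets $\Sigma=(\Sigma_v)$ and distributions $(\mu_K)$. Define costs on $\Phi(\Sigma)$ by

$$
c_0(A[a])=\begin{cases}w(A)&\text{if }\mu_{K(A)}(a)>0,\\ \theta+1&\text{otherwise.}\end{cases}
$$

Suppose that an explanation $\Psi_0\subseteq\Phi(\Sigma)$ has cost at most $\theta$. It has at most $m$ atoms, all falling under the first case. The sets of new names in these atoms, when nonempty, are edges of the support. By 5.3, these edges have a homomorphism $\varphi$ to a coloured hypergraph of width at most $k$.

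Regard the vertices of that hypergraph as new names, and let $\varphi$ fix the names of $\alpha$. By (C3), $\varphi(\Psi_0)\models\alpha$. The substitution sending each vertex to its colour sends $\varphi(A[a])$ to $A$. It makes $\varphi(\Psi_0)$ an unfolding of cost at most $\theta$. Adding the names of $\alpha$ to every bag shows that its width is at most $k+r$. This was excluded, so

$$\theta':=\mathrm{opt}(c_0)>\theta .$$

*Step 2: many cost functions on one problem.* Let $\Phi_N$ be $\Phi(S)$ with every $S_v=[N]$. The problem $(\Phi_N,\alpha)$ has at most $|V|N+r$ names. It therefore has a $\rho$-relaxation $Q$ of size $O(N^k)$.

An array $x$ as in 5.4 defines a substitution $h_x:(v,j)\mapsto(v,x_{v,j})$, which maps $\Phi_N$ into $\Phi(\Sigma)$. Give $\Phi_N$ the costs $c_x=c_0\circ h_x$. The image of an explanation under $h_x$ is an explanation of no greater cost. Hence $\mathrm{opt}(c_x)\ge\theta'$, and $c_x\cdot z-\theta'/\rho$ is nonnegative on $Q$.

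At the characteristic vector of $\Phi[s]$, this affine function has the value $f(x_s)$, where

$$f(a)=\sum_{A\in\Phi}c_0(A[a])-\theta'/\rho .$$

*Step 3: factorization.* Take a linear system of size $O(N^k)$ describing $Q$. For each $s$, choose a solution of it lying over the characteristic vector of $\Phi[s]$. Let $\lambda_i(s)$ be the slack of the $i$-th inequality at this solution.

By the affine form of Farkas' lemma, on the solution set, $c_x\cdot z-\theta'/\rho$ equals a nonnegative combination of the slacks and the constant $1$. The coefficients depend only upon $x$. This is a factorization of the form (5-1), with $O(N^k)$ terms.

The function $f$ and the family $(\mu_K)$ do not depend upon $N$, so 5.4 applies. It gives

$$
0\ \le\ \sum_{A\in\Phi}\mathbb E_{a\sim\mu_{K(A)}}\,c_0(A[a])-\theta'/\rho\ =\ w(\Phi)-\theta'/\rho\ <\ 0,
$$

a contradiction. ∎

**6.2 Theorem — Reuse and linear programming.** *The Main Theorem holds. In particular, for a finite-state context and a real $\rho\ge1$, the following are equivalent.*

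*(i) Some finite sound system has reuse at most $\rho$.*

*(ii) There are $\rho$-relaxations of polynomial size.*

*(iii) The property $\mathrm U(\rho,\ell)$ holds for some $\ell$.*

*Proof.* Part (a) of the Main Theorem is 4.1. For part (b), Theorem 6.1 gives $\mathrm U(\rho,k+r)$, and by 4.3 the system $\mathcal A_{k+r}$ is as required. The same three results give (i)⇒(ii), (ii)⇒(iii), and (iii)⇒(i), respectively. ∎

The infimum of the numbers $\rho$ satisfying these conditions will be called the *threshold* of the context. It is $\infty$ if there are none.

**6.3 Corollary — Single use.** *A finite-state context has a finite sound single-use system, with auxiliary predicates allowed, iff the polyhedra*

$$\mathrm{conv}\{\chi_\Psi:\Psi\text{ is an explanation of }(\Phi,\alpha)\}+\mathbb R^\Phi_{\ge0}$$

*have extended formulations of polynomial size. Here $\chi_\Psi$ is the characteristic vector of $\Psi$.*

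*Proof.* The displayed polyhedron is a $1$-relaxation. Conversely, it equals $Q+\mathbb R^\Phi_{\ge0}$ for every $1$-relaxation $Q$, and this operation adds at most $|\Phi|=O(n^r)$ inequalities. Apply 6.2 and 3.3(b). ∎

**6.4 Corollary — From estimation to search.** *If a finite-state context has $\rho$-relaxations of polynomial size, however they are chosen, then a deterministic polynomial-time algorithm finds an explanation of cost at most $\rho\cdot\mathrm{opt}(c)$, for nonnegative rational costs $c$.*

*Proof.* Fix the system supplied by 6.2. Applying 3.2 to an optimal explanation shows that some proof has cost at most $\rho\cdot\mathrm{opt}(c)$. Knuth's algorithm [Knu77], run on the polynomially many rule instances, finds a cheapest proof, represented with shared subproofs. Return the set of its premise leaves. ∎

## 7 Applications

Theorem 6.1 reduces lower bounds for linear programs to counting copies in unfoldings. One elementary lemma suffices for the examples below. Two names are *adjacent* if they occur in a common atom, and connectedness refers to this adjacency.

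**7.1 Lemma.** *In a set of atoms of width at most $\ell$, let $B_1,\dots,B_q$ be connected sets of names, with each name in at most $d$ of them. Then at most $d\ell q$ pairs of these sets intersect or contain adjacent names.*

*Proof.* Root the tree of bags. The bags meeting $B_i$ form a subtree, and the two subtrees of any pair in question intersect. The top vertex of one of them then lies in the other; charge the pair to the former set. A bag meets at most $d\ell$ sets, so each set is charged at most $d\ell$ times. ∎

**7.2 Definition — Granules with facets.** Let each granule consist of $d$ unconstrained sets, called *facets*, such as its extents at $d$ different dates. For nonempty $I\subseteq[d]$, the binary atom $\mathsf{Sub}_I(g,g')$ states that facet $i$ of $g$ is contained in facet $i$ of $g'$ for every $i\in I$. This is a granule context with $D=\{0,1\}^d$.

**7.3 Proposition.** *The context of 7.2 has threshold exactly $d$, and the threshold is attained. In particular, for $d\ge2$, it has no finite sound single-use system, even with auxiliary predicates.*

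*Proof.* An *$i$-path* is a directed path, possibly empty, of atoms $\mathsf{Sub}_J$ with $i\in J$. The set $\Phi$ entails $\mathsf{Sub}_I(g,g')$ iff there is an $i$-path from $g$ to $g'$ for each $i\in I$. Indeed, if there is none for some $i$, a countermodel places one point in facet $i$ of exactly the names reachable from $g$ by $i$-paths.

Take rules for projecting to one facet, for reflexivity and transitivity in one facet, and for conjoining facets. Following one simple path per facet uses each premise at most $d$ times.

For the lower bound, let $d\ge2$, and let $p\ge d$ be prime. For each point $z\in\mathbb F_p^2$, take an atom $\mathsf{Sub}_{[d]}(u_z,u'_z)$ of weight $1$. For each $i\in[d]$, list the points so that every line of slope $i$ forms an interval. Use atoms $\mathsf{Sub}_{\{i\}}$ to link the weight-one atoms, in this order, into a path from $s$ to $t$. Give all linking atoms together a total weight of $1$. The conclusion is $\mathsf{Sub}_{[d]}(s,t)$, and $w(\Phi)=p^2+1$.

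An unfolding of width at most $\ell$ contains an $i$-path from $s$ to $t$ for each $i$; fix one. It maps onto the unique such path in $\Phi$. For each line of slope $i$, take the names on this path which lie over the points of that line. This gives $dp$ connected sets, with each name in at most $d$ of them.

If two of the paths use the same copy of the atom for $z$, then the sets for two lines through $z$ intersect. Distinct points give distinct pairs of lines. By 7.1, this happens for at most $d^2\ell p$ points. The atom for every other point has at least $d$ copies, so the cost is at least $d(p^2-d^2\ell p)$. Letting $p\to\infty$ refutes $\mathrm U(\rho,\ell)$ for every $\rho<d$. ∎

**7.4 Proposition — Joins.** *The granule context of nonempty sets with predicates $\mathsf{Sub}$ and $\mathsf{Join}$ has threshold $\infty$.*

*Proof.* Call the first argument of an atom its *head*. Given $\Psi$ and $t$, let $C$ be the least set of names which contains $t$ and contains the head of any atom of $\Psi$ whose other arguments lie in $C$. If $\Psi\models\mathsf{Sub}(s,t)$, then $s\in C$. Otherwise a countermodel has one point in every granule, and a second point in exactly the granules outside $C$.

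For $i,j\in[L]$, let $\Phi$ contain the atoms $\mathsf{Sub}(b_j,t)$, each of weight $1$, together with the following atoms, of total weight $1$:

$$
\mathsf{Sub}(a_{i,1},b_1),\quad \mathsf{Join}(a_{i,j},a_{i,j-1},b_j)\ \ (j>1),\quad
\mathsf{Sub}(s_1,a_{1,L}),\quad \mathsf{Join}(s_i,s_{i-1},a_{i,L})\ \ (i>1).
$$

The conclusion is $\mathsf{Sub}(s_L,t)$, and $w(\Phi)=L+1$.

Consider an unfolding of width at most $\ell$, with its set $C$. Every name of $\Phi$ other than $t$ is the head of exactly one atom. Tracing back from $s_L\in C$ therefore gives, for each $i$, a connected chain of copies of $a_{i,L},\dots,a_{i,1}$. For every $j$, this chain is adjacent to a copy of $b_j$ lying in $C$.

Let $C$ contain $b$ copies of the names $b_j$ in all. Each is the head of its own atom of weight $1$, so the cost is at least $b$. Applying 7.1 to the $L$ chains and the $b$ singletons gives $L^2\le\ell(L+b)$. Thus $b/(L+1)\to\infty$ as $L\to\infty$. ∎

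Since the width in 6.1 does not depend upon the constant in $O(n^k)$, the theorem also applies to parameterized problems.

**7.5 Proposition — Directed Steiner networks.** *Let $q=L^2$ and $k\ge2$. If the problem of connecting $q$ terminal pairs by a cheapest set of arcs has $\rho$-relaxations of size $C(q)\,n^k$ on all $n$-vertex digraphs, then $\rho\ge\sqrt q/(3(k+2))$.*

*Proof.* Represent ordinary arcs by $\mathsf{Sub}$. Represent an arc from the $i$-th source to $g$ by $S_i(g)$, and an arc from $g$ to the $j$-th sink by $T_j(g)$, for $i,j\in[L]$. Let a set entail its members, and let it entail a nullary atom $\mathsf{Goal}$ if it connects every source to every sink. This is a context with $r=2$. The assumed relaxations give it $\rho$-relaxations of size $O(n^k)$; a conclusion which is itself a premise is accommodated by taking the convex hull with the supersets of that premise.

Take $S_i(u_i)$ and $T_j(v_j)$, each of weight $1$, and all $\mathsf{Sub}(u_i,v_j)$, of total weight $1$. An unfolding for $\mathsf{Goal}$ with $b$ unary atoms has $L^2$ adjacent pairs among the at most $b$ names of those atoms. If its width is at most $k+2$, then $L^2\le(k+2)b$ by 7.1. Theorem 6.1 gives such an unfolding with $b\le\rho(2L+1)\le3\rho L$. ∎

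For comparison, a polynomial-time $O(q^{1/2+\varepsilon})$-approximation is known for every fixed $\varepsilon>0$ [CEGS11].

## 8 Relationship to Other Work

Single use is taken from [HR23], where it is established for one logic and serves as a hypothesis for the treatment of negation. The systems there have no auxiliary predicates. Allowing them strengthens the impossibility statements of 7.3 and 7.4, and is part of the conclusion of the Main Theorem.

Smallest witnesses for queries are studied in [MRY19, HS24]. Exact algorithms based upon narrow optimal solutions are known for directed Steiner networks with a fixed number of demands [FR06, FM23], and for walks of prescribed length modulo a constant [AGW24]. Theorem 6.1 shows that narrow unfoldings are necessary for every polynomial-size linear relaxation, at every constant ratio.

The upper bounds of Sec. 4 use established ideas. The linear program follows [MRC90]. The construction of rules from types follows Courcelle's method [Cou90], and is close to the canonical Datalog programs used for monadic second-order queries in [BKR21]. Reuse in expectation is closely related to the convex-hull description of approximation by tropical circuits due to Jukna and Seiwert [JS20].

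The closest precedent for the lower bound is [CLRS16]. There, polynomial-size linear programs for maximum constraint satisfaction are shown to be no stronger than constantly many rounds of the Sherali–Adams hierarchy. Lemma 5.4 is a version of their argument, and Step 3 of 6.1 is Yannakakis' factorization [Yan91]. Treewidth has been connected with that hierarchy in [CRŽ22], for exact valued constraint satisfaction, and in [RWŽ23], for approximation schemes. Finite covers which are locally tree-like appear in [Ott12].

The step added here is the use of extensions of partial automorphisms to give such a cover exactly consistent marginals. This turns the absence of cheap unfoldings into an integrality gap with no loss in the ratio, for an arbitrary entailment relation.

## 9 Conclusions and Further Directions

Two main contributions have been made.

**Optimality of inference systems.** In a finite-state context, the constant ratios attainable by polynomial-size linear relaxations are exactly the bounds on expected reuse attainable by finite sound systems with auxiliary predicates. Single use corresponds to exact formulations.

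**A general lower bound.** In every context, $\rho$-relaxations of size $O(n^k)$, with $k\ge r$, force unfoldings of width at most $k+r$ and ratio $\rho$. Bounds against all such linear programs thereby follow from counting arguments.

Two questions are not settled here.

**Stronger methods.** The lower bound concerns linear programs whose constraints are independent of the costs. It is not shown that semidefinite programs, or unrestricted polynomial-time algorithms, are unable to beat the threshold.

**Computing the threshold.** Theorem 6.2 characterizes the threshold, but gives no procedure for computing it from the predicates of a granule context.
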